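# SHARP FAMILY-WISE SEPARATION RATES UNDER ARBITRARY KNOWN GAUSSIAN CORRELATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-$p$ (or max-$T$) procedure uses the dependence between test statistics only to compute its critical values. We ask whether some correlation structure allows another multiple test to do better, in terms of the Family-Wise Separation Rate of Fromont, Lerasle and Reynaud-Bouret [*Ann. Statist.* **44** (2016) 2533–2563]. We observe a Gaussian vector with unit variances, known correlation matrix and unrestricted mean. Let $w$ be the expected maximum of the noise, and let $\alpha,\beta$ be the two family-wise error levels, with $\alpha+\beta<1$. For one-sided hypotheses and $\alpha=\beta$, the single-step min-$p$ procedure is minimax among all multiple tests up to an additive $O(\ln w/w)$ as $w\to\infty$, uniformly over dimensions and correlation matrices. For $\alpha\neq\beta$, or when signs must be declared, it is minimax up to an additive constant. For two-sided point hypotheses, min-$p$ has rate $2w+O(1)$, no test does better than $w-O(\sqrt{\ln w})$, and the rate $(1+o(1))w$ is attained for some nonsingular, ill-conditioned matrices. The worst-case loss of min-$p$ is then asymptotically a factor of exactly two. The main tool is a form of Ehrhard's inequality that only involves pairs of points at bounded distance.

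*Key words and phrases.* Multiple testing, Family-Wise Error Rate, separation rate, min-$p$ procedure, dependence, Ehrhard's inequality.

## 1. Introduction

A standard way to control the Family-Wise Error Rate (FWER) with dependent statistics is to compare each of them with a quantile of their maximum under the null. This is the min-$p$ procedure of Westfall and Young [22], in single-step or step-down form [17]. It never uses one coordinate to predict the noise in another. In signal detection, such predictions can bring large gains [11], and a description of the minimax separation rate for a general covariance is put forward in [12] as an ambitious goal. One might therefore expect min-$p$ to be far from optimal for some correlation matrices.

Fromont, Lerasle and Reynaud-Bouret [9] introduced a criterion that makes this question precise. The *Family-Wise Separation Rate* (FWSR) of a multiple test is the smallest $r$ such that, with probability at least $1-\beta$, all the hypotheses at distance at least $r$ from the truth are rejected. They prove that min-$p$ is minimax up to multiplicative constants for independent Gaussian noise and for blocks of identical noise variables. In the first case, they explain the rate heuristically by the expected maximum of the noise. They leave other dependence structures for future work. Instead of taking such structures one at a time, we ask: *over all correlation matrices, how much can be gained by replacing min-$p$ with an arbitrary multiple test?*

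The optimality results known to us restrict either the competitors or the dependence. Lehmann, Romano and Shaffer [14] prove maximin properties among monotone procedures; see also [15]. The restriction matters, since the maximin rules computed in [18] for two or three hypotheses can be nonmonotone. Meinshausen, Maathuis and Bühlmann [16] compare the permutation threshold with the exact min-$p$ threshold, which they take as the benchmark. Sharp bounds over all procedures are available for independent noise [1, 6, 10]. Under dependence, Butucea et al. [6] treat separable selectors or the worst covariance in a class, and Gao and Stoev [10] give first-order bounds for thresholding procedures when the maximum behaves as under independence.

We consider all procedures and every known correlation matrix, with no sparsity assumption on the mean. Let $M$ be the maximum of the noise, $w=\mathbb EM$, and $q_a$ the $(1-a)$ quantile of $M$. For one-sided hypotheses and equal levels $\alpha=\beta<1/2$, we prove that the minimax FWSR is
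$$2q_\alpha-O(\ln w/w).$$
Here $2q_\alpha$ is exactly the FWSR of the single-step min-$p$ procedure. The remainder is uniform in the matrix and in the dimension, and is optimal up to the logarithm. It is smaller than the fluctuations of $M$, which can be of order one.

For the two-sided point hypotheses of [9], the answer is different. The minimax FWSR always lies between $(1-o(1))w$ and $(2+o(1))w$, and both ends are attained, whereas the FWSR of min-$p$ is always $2w+O(1)$. Any unbounded gain over min-$p$ is incompatible with the control of sign errors.

Section 2 sets the framework and states the local Ehrhard inequality. Section 3 contains the main results and Section 4 some open questions. Proofs are given in Section 5.

## 2. Preliminaries

*Notation.* We observe $X=f+Z$, where $f\in\mathbb R^n$ is unknown and $Z\sim\mathcal N(0,\Sigma)$. The correlation matrix $\Sigma$ is known and may be singular. The law of $X$ is $P_f$. We write $Z_i=\langle u_i,g\rangle$, where the $u_i$ are unit vectors of some $\mathbb R^d$ and $g$ has the standard Gaussian law $\gamma$.

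The standard Gaussian c.d.f. and density are $\Phi$ and $\varphi$, and $z_a=\Phi^{-1}(1-a)$. We set
$$M=\max_iZ_i,\qquad M^*=\max_i|Z_i|,\qquad w=\mathbb EM,$$
and denote by $q_a$ and $q_a^*$ the $(1-a)$ quantiles of $M$ and $M^*$. Both laws are continuous.

The levels $\alpha,\beta\in(0,1)$ are fixed and satisfy $\alpha+\beta<1$. We put $\bar\alpha=(\alpha+\beta)/2$. The letter $C$ denotes constants depending only on $\alpha$ and $\beta$, and "$w$ large" means larger than such a constant.

### 2.1. *Error rates and separation rates.*

We study three collections of hypotheses:

- $\mathcal H^+$, made of the $n$ hypotheses $\{f_i\le0\}$;
- $\mathcal H^0$, made of the $n$ hypotheses $\{f_i=0\}$;
- $\mathcal H^\pm$, made of the $2n$ hypotheses $\{f_i\le0\}$ and $\{f_i\ge0\}$.

Testing $\mathcal H^\pm$ amounts to declaring signs, a wrong sign being counted as an error [19].

A multiple test $\mathcal R$ is a set of rejected hypotheses, measurable in $X$. For $\mathcal H^+$ and $\mathcal H^0$ we identify it with a subset of $\{1,\dots,n\}$. Let $\mathcal T(f)$ be the set of true hypotheses, and $\mathcal F_r(f)$ the set of hypotheses at Euclidean distance at least $r$ from $f$. Thus $\mathcal F_r(f)=\{i:f_i\ge r\}$ for $\mathcal H^+$, and $\mathcal F_r(f)=\{i:|f_i|\ge r\}$ for $\mathcal H^0$. Following [9], with the whole model as class of alternatives, let
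$$\mathrm{FWER}(\mathcal R)=\sup_{f\in\mathbb R^n}P_f\big(\mathcal R\cap\mathcal T(f)\ne\varnothing\big),$$
$$\mathrm{FWSR}^\beta(\mathcal R)=\inf\Big\{r>0:\inf_{f\in\mathbb R^n}P_f\big(\mathcal F_r(f)\subset\mathcal R\big)\ge1-\beta\Big\}.$$
The minimax rate $m\mathrm{FWSR}^{\alpha,\beta}(\mathcal H)$ is the infimum of $\mathrm{FWSR}^\beta(\mathcal R)$ over all multiple tests of $\mathcal H$ with $\mathrm{FWER}(\mathcal R)\le\alpha$.

### 2.2. *The min-$p$ procedures.*

For $\mathcal H^+$, the single-step procedure is $\mathcal R_{\rm ss}=\{i:X_i>q_\alpha\}$. The step-down procedure $\mathcal R_{\rm sd}$ repeats this step until nothing more is rejected. At each step it uses the quantile of $\max_{i\in A}Z_i$, where $A$ is the set of indices not yet rejected. For $\mathcal H^0$, both procedures are defined in the same way with $|X_i|$ and $|Z_i|$. In each case $\mathcal R_{\rm ss}\subset\mathcal R_{\rm sd}$, and both have FWER at most $\alpha$ [17].

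### 2.3. *Gaussian inequalities.*

If $F$ is $1$-Lipschitz, then $\operatorname{Var}F(g)\le1$ and
$$\mathbb P\big(\pm(F(g)-\mathbb EF(g))\ge x\big)\le e^{-x^2/2},\qquad x\geq0.\tag{1}$$
This applies to $M$. It shows that $|q_a-w|$ and $|q_a^*-w|$ are bounded by constants depending only on $a$. The Gaussian isoperimetric inequality, applied to $\{M\le q_{a'}\}$, gives
$$0\le q_a-q_{a'}\le z_a-z_{a'}\qquad\text{for }a\le a'.\tag{2}$$
We refer to [13] for these facts.

Ehrhard's inequality [4, 8] states that
$$\Phi^{-1}(\gamma(K_1))+\Phi^{-1}(\gamma(K_2))\le2\Phi^{-1}(\gamma(L))$$
when $L$ contains all the midpoints between $K_1$ and $K_2$. In our application, the set of all midpoints can be the whole space. We need a version in which only nearby points are paired, at a distance independent of $d$.

**PROPOSITION 1.** *Let $\Lambda>0$ and let $K_1,K_2,L$ be closed subsets of $\mathbb R^d$. Assume that $y\in L$ whenever $y+v\in K_1$ and $y-v\in K_2$ for some $v$ with $\|v\|\le6\Lambda$. Then*
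$$\gamma(K_1)+\gamma(K_2)\le\max\{1,2\gamma(L)\}+4\Phi(-\Lambda).$$

The proof follows Borell's semigroup method [4] in the stochastic form of van Handel [20]. The additional observation is that the gradient bound of Bakry and Ledoux [3] keeps the two controlled processes at a bounded distance.

## 3. Main results

### 3.1. *One-sided hypotheses and signs.*

**THEOREM 2.** *For every $n$ and every correlation matrix $\Sigma$,*
$$2q_{\bar\alpha}-C\,\frac{\ln(2+w)}{1+w}\le m\mathrm{FWSR}^{\alpha,\beta}(\mathcal H^+)\le\mathrm{FWSR}^\beta(\mathcal R_{\rm ss})=q_\alpha+q_\beta .$$
*In particular, if $\alpha=\beta$, no multiple test with FWER at most $\alpha$ improves on the FWSR of $\mathcal R_{\rm ss}$ by more than $C\ln(2+w)/(1+w)$.*

*Comments.*

(i) For general levels, (2) gives $q_\alpha+q_\beta-2q_{\bar\alpha}\le z_{\alpha\wedge\beta}-z_{\bar\alpha}$. This is about $0.5$ for $\alpha=0.05$ and $\beta=0.2$, whatever $\Sigma$.

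(ii) The remainder cannot be $o(1/w)$. Take $\Sigma=I_n$ and $\alpha=\beta$. Keeping $cn$ coordinates changes $q_\alpha$ by $(\ln c+o(1))/w$. Let $r=2q_\alpha-1/(2w)$. If $\#\mathcal F_r(f)\le n/2$, then for large $n$ the first step rejects all of $\mathcal F_r(f)$ with probability at least $1-\alpha$, because $\ln2>1/2$. Otherwise, the first step rejects at least $0.45n$ hypotheses with probability tending to one. The second step then succeeds with limiting probability larger than $1-\alpha$, because $-\ln0.55>1/2$. Hence $\mathrm{FWSR}^\alpha(\mathcal R_{\rm sd})\le2q_\alpha-1/(2w)$ for large $n$.

(iii) When $\alpha\ne\beta$, the single-step procedure can indeed lose a constant. Take two large independent groups. The first has common correlation $1/2$, so that its maximum is $w_1+\zeta/\sqrt2+o_P(1)$ with $\zeta$ standard Gaussian. The second has independent coordinates, and its maximum is $w_2+o_P(1)$. Choose the sizes so that $w_2-w_1\to(z_\alpha+z_\beta)/(2\sqrt2)$. Using the thresholds $w_1+z_\alpha/\sqrt2+o(1)$ and $w_2+o(1)$ in the two groups gives a FWSR of $2w_2+o(1)$. On the other hand,
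$$q_\alpha+q_\beta=2w_2+|z_\alpha-z_\beta|/(2\sqrt2)+o(1).$$

(iv) The proof uses a prior under which the posterior of $f$ is almost a copy of the noise, centered at a point with widely scattered coordinates. Given the data, avoiding each kind of error then means that the noise lies in a convex set. Proposition 1 bounds the sum of the measures of these two sets through a set of midpoints that does not depend on the test.

**COROLLARY 3.** *For every $n$ and $\Sigma$, $|m\mathrm{FWSR}^{\alpha,\beta}(\mathcal H^\pm)-2w|\le C$. The test that declares the sign of $X_i$ when $|X_i|>q^*_\alpha$ has FWER at most $\alpha$ and FWSR at most $2w+C$.*

### 3.2. *Two-sided point hypotheses.*

The prior behind Theorem 2 gives no mass to $\{f_i=0\}$, so the theorem says nothing about $\mathcal H^0$. The following bounds hold instead.

**THEOREM 4.** *For every $n$ and $\Sigma$,*
$$m\mathrm{FWSR}^{\alpha,\beta}(\mathcal H^0)\ge w-C\sqrt{\ln(2+w)}.$$
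*Moreover, both min-$p$ procedures for $\mathcal H^0$ satisfy $|\mathrm{FWSR}^\beta(\mathcal R)-2w|\le C$.*

For independent noise, the minimax rate is $2w+O(1)$, by a classical argument (compare [6]). Draw $f$ uniformly in $\{0,r\}^n$. No test finds its support with probability larger than $\Phi(r/2)^n$, so $m\mathrm{FWSR}^{\alpha,\beta}(\mathcal H^0)\ge2q_{\alpha+\beta}$. The factor two left open by Theorem 4 is nevertheless real.

**THEOREM 5.** *For all large $n$, there is a nonsingular correlation matrix $\Sigma_n$, with off-diagonal entries at most $(\ln n)^{-2}$ in absolute value, such that $w=\sqrt{2\ln n}+o(1)$ and*
$$m\mathrm{FWSR}^{\alpha,\beta}(\mathcal H^0)\le\sqrt{2\ln n}+5\sqrt{\ln\ln n}.$$

*Comments.*

(i) Together, Theorems 4 and 5 give, for either min-$p$ procedure $\mathcal R$,
$$\lim_{w_0\to\infty}\ \sup_{n,\Sigma:\ w\ge w_0}\ \frac{\mathrm{FWSR}^\beta(\mathcal R)}{m\mathrm{FWSR}^{\alpha,\beta}(\mathcal H^0)}=2 .$$

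(ii) The matrix $\Sigma_n$ is extremely close to a generic matrix of rank about $(\ln n)^6$. If few hypotheses are true, a low threshold protects them. If many are true, their coordinates reveal the noise up to a short list of candidates, which the test averages. We do not claim that this test can be computed efficiently.

(iii) The gain is paid for in sign errors. For the test built in the proof, both family-wise errors tend to zero, and $\mathbb P(M^*\le\sqrt{2\ln n})\to1$. Attach the sign of $X_i$ to each rejection, and apply Corollary 3 with levels $(1-2\varepsilon,\varepsilon)$ for arbitrary $\varepsilon$. It follows that the worst-case probability of giving a wrong sign to some nonzero mean tends to one.

## 4. Perspectives

For $\alpha\ne\beta$, Theorem 2 determines the one-sided minimax rate only up to a constant. Comment (iii) after that theorem suggests that weighted min-$p$ procedures, possibly with random weights, might attain it up to $o(1)$.

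For point hypotheses, we have found the exact first-order range of the minimax rate, but not the position of a given $\Sigma$ in that range. In particular, we do not know the worst-case loss of min-$p$ over well-conditioned matrices.

Our lower bounds use dense mean vectors. They do not cover the sparse classes $\mathcal P_k$ of [9] with $k<n$.

## 5. Proofs of the main results

### 5.1. *Proof of Proposition 1.*

Fix $\eta>0$. For $j=1,2$, let
$$F_j(y)=\Lambda-4\Lambda\min\{1,\operatorname{dist}(y,K_j)/\eta\},$$
and set
$$F_0(y)=\max\Big\{-\Lambda,\ \sup_{\|v\|\le6\Lambda}\tfrac12\big(F_1(y+v)+F_2(y-v)\big)\Big\}.$$
These three functions are Lipschitz, with values in $[-3\Lambda,\Lambda]$. For $t\in[0,1]$, define
$$F_j(t,y)=\Phi^{-1}\Big(\mathbb E\,\Phi\big(F_j(y+\sqrt{1-t}\,g)\big)\Big).$$
These functions take values in the same interval. They are continuous on $[0,1]\times\mathbb R^d$ and smooth for $t<1$, with bounded derivatives for $t$ away from $1$. The heat equation gives
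$$\partial_tF_j+\tfrac12\Delta F_j=\tfrac12F_j\|\nabla F_j\|^2.$$
If $0\le\psi\le1$ and $e$ is a unit vector, the Neyman–Pearson lemma gives $\mathbb E[\psi(g)\langle g,e\rangle]\le\varphi(\Phi^{-1}(\mathbb E\psi(g)))$. Hence, by Gaussian integration by parts,
$$\|\nabla F_j(t,y)\|\le(1-t)^{-1/2}.$$

Let $B$ be a Brownian motion in $\mathbb R^d$. We define processes $Y^1,Y^2$, started at $0$, and $Y^0=(Y^1+Y^2)/2$. Write $G_j=F_j(t,Y^j_t)$ and $p_j=\nabla F_j(t,Y_t^j)$, and let
$$dY^j_t=dB_t+a_j\,dt,\qquad a_j=-\tfrac12G_j(p_j+p_0),\qquad j=1,2.$$
The drifts are bounded and Lipschitz for $t$ away from $1$, so this system has a solution on $[0,1)$. Since $\|a_j\|\le3\Lambda(1-t)^{-1/2}$, the solution extends continuously to $t=1$, and $\|Y_1^1-Y_1^2\|\le12\Lambda$.

Let $D_t=G_1+G_2-2G_0$. The definition of $F_0$ gives $D_1\le0$. By Itô's formula, the drift of $D$ is
$$\sum_{j=1}^2\Big(\tfrac12G_j\|p_j\|^2+\langle a_j,p_j-p_0\rangle\Big)-G_0\|p_0\|^2=\tfrac12D_t\|p_0\|^2 .$$
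Thus $D_t\exp(-\frac12\int_0^t\|p_0\|^2)$ is a bounded martingale on $[0,1)$, with a nonpositive limit. Therefore $D_0\le0$, that is,
$$F_1(0,0)+F_2(0,0)\le2F_0(0,0).$$

For $z\ge0$, the function $x\mapsto\Phi(z+x)+\Phi(z-x)$ is maximal at $x=0$. It follows that
$$\Phi(F_1(0,0))+\Phi(F_2(0,0))\le\max\{1,2\Phi(F_0(0,0))\}.$$
For $j=1,2$, we have $\Phi(F_j(0,0))\ge\gamma(K_j)-\Phi(-\Lambda)$.

Let $L_\eta$ be the set of $y$ such that, for some $\|v\|\le6\Lambda$, the points $y+v$ and $y-v$ are within distance $\eta$ of $K_1$ and $K_2$ respectively. Outside $L_\eta$, we have $F_0=-\Lambda$. So $\Phi(F_0(0,0))\le\gamma(L_\eta)+\Phi(-\Lambda)$. By compactness of the ball, the sets $L_\eta$ decrease to a subset of $L$ as $\eta\downarrow0$. The result follows. ∎

### 5.2. *Proof of Theorem 2.*

The first lemma shows that a large Gaussian maximum is nearly attained by many coordinates. Related results on multiple peaks can be found in [7].

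**LEMMA 6.** *For $t,\delta>0$ and $k\ge1$,*
$$\mathbb P\big(M>t+2\delta,\ \#\{i:Z_i>t\}\le k\big)\le ke^{-\delta t}.$$

*Proof.* Let
$$A_i=\big\{y:\langle u_i,y\rangle>t+2\delta,\ \#\{l:\langle u_l,y\rangle>t\}\le k\big\},$$
$$A'_i=\big\{y:\langle u_i,y\rangle>t+\delta,\ \#\{l:\langle u_l,y\rangle>t+\delta\}\le k\big\}.$$
Then $A_i-\delta u_i\subset A_i'$. For $y\in A_i$, the ratio of the Gaussian densities at $y$ and at $y-\delta u_i$ is
$$e^{-\delta\langle u_i,y\rangle+\delta^2/2}\le e^{-\delta t}.$$
Hence $\gamma(A_i)\le e^{-\delta t}\gamma(A_i')$. No point belongs to more than $k$ of the sets $A_i'$, so we conclude by summing over $i$. ∎

The second lemma shows that a linear form of bounded norm cannot avoid many random targets.

**LEMMA 7.** *Let $0<\delta\le\rho$, and let $u_1,\dots,u_k$ be unit vectors. Let $s_1,\dots,s_k$ be independent, with densities at least $c>0$ on $[-\rho-\delta,\rho+\delta]$. Then*
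$$\mathbb P\big(\exists v:\ \|v\|\le\rho\ \text{ and }\ \forall i\le k,\ |s_i-\langle u_i,v\rangle|\ge\delta\big)\le\frac{6\rho}{c\,\delta^2\sqrt k}.$$

*Proof.* Let $\psi(x)=(\delta-|x|)_+$ and $S(v)=\sum_i\psi(s_i-\langle u_i,v\rangle)$. For $\|v\|\le\rho$, we have $\mathbb ES(v)\ge kc\delta^2$. On the event considered, $S(v)=0$ for some such $v$.

Let $\varepsilon_i$ be independent random signs. We use symmetrization, then the contraction principle ([13], Theorem 4.12) for the $1$-Lipschitz maps $x\mapsto\psi(s_i-x)-\psi(s_i)$, which vanish at $0$. This gives
$$\mathbb E\sup_{\|v\|\le\rho}|S(v)-\mathbb ES(v)|\le2\,\mathbb E\Big|\sum_i\varepsilon_i\psi(s_i)\Big|+4\rho\,\mathbb E\Big\|\sum_i\varepsilon_iu_i\Big\|\le6\rho\sqrt k .$$
Markov's inequality concludes. ∎

*Upper bound.* The procedure $\mathcal R_{\rm ss}$ rejects all of $\mathcal F_r(f)$ as soon as $\max_i(-Z_i)<r-q_\alpha$. This condition is also necessary when $f=(r,\dots,r)$. Since $-Z$ has the law of $Z$, the FWSR equals $q_\alpha+q_\beta$, which is at least $z_\alpha+z_\beta>0$.

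*Lower bound.* By enlarging $C$, we may assume that $w$ is large. Then the announced lower bound lies in $(w,4w)$. It is therefore enough to take $\mathcal R$ with $\mathrm{FWER}(\mathcal R)\le\alpha$ and $r\in[w,4w]$ with $r>\mathrm{FWSR}^\beta(\mathcal R)$, and to prove that $r\ge2q_{\bar\alpha}-C\ln w/w$.

*Step 1: the prior.* Let $Z'$ be an independent copy of $Z$. Set
$$\kappa=\frac w{\sqrt{1+w^2}},\qquad V=\frac{wZ'+Z}{\sqrt{1+w^2}},\qquad W=\frac{Z'-wZ}{\sqrt{1+w^2}} .$$
The vectors $V$ and $W$ are independent with law $\mathcal N(0,\Sigma)$, and
$$wZ'+Z=\sqrt{1+w^2}\,V,\qquad wZ'=\kappa(wV+W).\tag{3}$$
Let $b$ be uniform on $[-3w^2,3w^2]^n$, independent of $(Z,Z')$, and take $f=b+wZ'$. By (3), $X$ is a function of $(b,V)$, and hence so is $\mathcal R$. Put
$$\theta=\frac r{2\kappa}\in[w/2,3w],\qquad s_i=\frac{b_i}\kappa+wV_i-\theta .$$
Then $f_i=\kappa(\theta+s_i+W_i)$.

*Step 2: two convex sets.* Given $(b,V)$, define
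$$K_1=\{y:\langle u_i,y\rangle\le\theta+s_i\ \text{ for all }i\in\mathcal R\},$$
$$K_2=\{y:\langle u_i,y\rangle\le\theta-s_i\ \text{ for all }i\notin\mathcal R\}.$$
If no true hypothesis is rejected, then $-W_i<\theta+s_i$ for all $i\in\mathcal R$. If $\mathcal F_r(f)\subset\mathcal R$, then $W_i<\theta-s_i$ for all $i\notin\mathcal R$. Both $W$ and $-W$ have the law of $(\langle u_i,g\rangle)_i$ and are independent of $(b,V)$. Therefore
$$\mathbb E\gamma(K_1)\ge1-\alpha,\qquad\mathbb E\gamma(K_2)\ge1-\beta.$$

Suppose that $y+v\in K_1$ and $y-v\in K_2$. Whether or not $i$ is rejected, we get
$$\langle u_i,y\rangle\le\theta+|s_i-\langle u_i,v\rangle|.\tag{4}$$
Let $L$ be the closed set of those $y$ for which some $v$ with $\|v\|\le6w$ satisfies (4) for all $i$. Proposition 1 with $\Lambda=w$ yields
$$2-2\bar\alpha\le\mathbb E\max\{1,2\gamma(L)\}+4\Phi(-w).\tag{5}$$

*Step 3: the size of $L$.* Let $k=\lceil w^{12}\rceil$ and $\delta=26\ln w/w$. Let $g\sim\gamma$ be independent of $(b,V)$, and write $M(g)=\max_i\langle u_i,g\rangle$. We claim that
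$$\mathbb P\big(g\in L,\ M(g)>\theta+3\delta\big)\le C/w.\tag{6}$$

We first discard two events. By (1), $\|V\|_\infty>2w$ has probability at most $2e^{-w^2/2}$. By Lemma 6 with $t=\theta+\delta$, the event that $M(g)>\theta+3\delta$ while at most $k$ indices satisfy $\langle u_i,g\rangle>\theta+\delta$ has probability at most
$$ke^{-\delta w/2}\le2/w.$$

Now fix $(g,V)$ outside these events, with $M(g)>\theta+3\delta$. Choose $k$ indices such that $\langle u_i,g\rangle>\theta+\delta$. If $g\in L$, then (4) provides a vector $v$ with $\|v\|\le6w$ and $|s_i-\langle u_i,v\rangle|>\delta$ for all these indices.

Given $(g,V)$, the $s_i$ are independent and uniform on intervals of half-length $3w^2/\kappa$. The centers of these intervals are at most $2w^2+3w$ in absolute value. For large $w$, the densities are thus at least $1/(7w^2)$ on $[-7w,7w]$. Lemma 7 with $\rho=6w$ bounds the conditional probability of $\{g\in L\}$ by
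$$\frac{252\,w^3}{\delta^2\sqrt k}\le\frac{252}w .$$
This proves (6).

*Step 4: conclusion.* We have
$$\gamma(L)\le\mathbb P(M\le\theta+3\delta)+\gamma\big(\{y\in L:M(y)>\theta+3\delta\}\big).$$
So (5) and (6) give
$$2-2\bar\alpha\le\max\{1,2\,\mathbb P(M\le\theta+3\delta)\}+C/w .$$
Since $2\bar\alpha<1$, for large $w$ this forces $\mathbb P(M\le\theta+3\delta)\ge1-\bar\alpha-C/w$. By (2), it follows that $\theta+3\delta\ge q_{\bar\alpha}-C/w$. Finally, $1-\kappa\le1/(2w^2)$, so
$$r=2\kappa\theta\ge2\theta-\frac3w\ge2q_{\bar\alpha}-C\,\frac{\ln w}w .\qquad∎$$

### 5.3. *Proof of Corollary 3.*

A multiple test of $\mathcal H^\pm$ restricts to a test of $\mathcal H^+$, and neither its FWER nor its FWSR increases. The lower bound thus follows from Theorem 2 and $q_{\bar\alpha}\ge w-C$.

The stated test makes no error when $M^*\le q_\alpha^*$. When $M^*<q^*_\beta$, it gives the right sign to every $f_i$ with $|f_i|\ge q_\alpha^*+q_\beta^*$. It remains to note that $q_\alpha^*+q_\beta^*\le2w+C$. ∎

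### 5.4. *Proof of Theorem 4.*

We may again assume that $w$ is large. Let $\mu$ be the law of the smallest index $i$ such that $Z_i=M$. For nonempty $A$, write $M_A=\max_{i\in A}Z_i$.

**LEMMA 8.** *If $\mu(A)\ge\varepsilon>0$ and $x=\sqrt{2\ln(3/\varepsilon)}$, then $\mathbb EM_A\ge w-2x$.*

*Proof.* The event $\{M_A=M\}$ has probability at least $\varepsilon$. By (1), each of the events $\{M\le w-x\}$ and $\{M_A\ge\mathbb EM_A+x\}$ has probability at most $\varepsilon/3$. Some outcome therefore lies in the first event and in neither of the other two. ∎

*Minimax lower bound.* Let $\mathrm{FWER}(\mathcal R)\le\alpha$ and $r>\mathrm{FWSR}^\beta(\mathcal R)$, and let $A$ be the complement of $\mathcal R$. Take $f=wZ'$, and draw $J\sim\mu$ independently of $(Z,Z')$. Set
$$\eta=(1-\alpha-\beta)/2,\qquad\varepsilon=\eta^2/(6w).$$
The event $E=\{|f_J|\le\eta\}$ has probability at least $\eta/(2w)$.

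Fix $f$ and $j$ with $|f_j|\le\eta$, and let $f^0_i=f_i-f_j\langle u_i,u_j\rangle$. Then $f_j^0=0$. Passing from $P_{f^0}$ to $P_f$ amounts to shifting $g$ by $f_ju_j$, so these laws are within total variation distance $\eta$. Hence $P_f(j\in A)\ge1-\alpha-\eta$. Combining this with the power of $\mathcal R$ gives
$$\mathbb P\Big(J\in A,\ \max_{i\in A}|f_i|<r\Big)\ge\mathbb P(E)\,(1-\alpha-\beta-\eta)\ge3\varepsilon .$$
As $J$ is independent of $A$, we have $\mathbb P(J\in A,\ \mu(A)<\varepsilon)\le\varepsilon$. Therefore
$$\mathbb P\Big(\mu(A)\ge\varepsilon,\ \max_{i\in A}|f_i|<r\Big)\ge2\varepsilon.\tag{7}$$

By (3), $A$ is a function of $V$, and given $V$ the vector $f$ is a translate of $\kappa W$. By Anderson's inequality [2], translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. So
$$\mathbb P\Big(\max_{i\in A}|f_i|<r\,\Big|\,V\Big)\le\mathbb P\Big(\max_{i\in A}W_i<r/\kappa\,\Big|\,V\Big).$$
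Let $x=\sqrt{2\ln(3/\varepsilon)}$ and suppose that $r/\kappa\le w-3x$. By Lemma 8 and (1), the right-hand side is at most $\varepsilon/3$ whenever $\mu(A)\ge\varepsilon$. This contradicts (7). Hence
$$r>\kappa(w-3x)\ge w-C\sqrt{\ln w}.$$

*The min-$p$ procedures.* The upper bound $q_\alpha^*+q_\beta^*\le2w+C$ is obtained as in Section 5.3. Since $\mathcal R_{\rm ss}\subset\mathcal R_{\rm sd}$, it suffices to prove the lower bound for $\mathcal R_{\rm sd}$.

Each atom of $\mu$ is at most $\mathbb P(M\le w/2)+\Phi(-w/2)\le1/3$. So there is a set $A$ with $1/3\le\mu(A)\le2/3$. By Lemma 8, both $\mathbb EM_A$ and $\mathbb EM_{A^c}$ lie in $[w-5,w]$. In particular, as long as no index of $A^c$ is rejected, the critical values of $\mathcal R_{\rm sd}$ are at least $w-C_1$, where $C_1$ depends only on $\alpha$.

Choose $x$ such that $2e^{-x^2/2}<1-\alpha-\beta$. Let $r=2w-C_1-5-x$ and $f=r\mathbf 1_A$. By (1), with probability at least $1-2e^{-x^2/2}$,
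$$0<w-C_1-5-2x<\min_{i\in A}X_i<w-C_1 .$$
On this event, $A$ cannot be entirely rejected unless a true hypothesis is rejected. Thus
$$P_f(A\subset\mathcal R_{\rm sd})\le\alpha+2e^{-x^2/2}<1-\beta,$$
and $\mathrm{FWSR}^\beta(\mathcal R_{\rm sd})\ge r$. ∎

### 5.5. *Proof of Theorem 5.*

Throughout, $n$ is large. Set $\ell=\ln n$, $d=\lceil\ell^6\rceil$ and $s=\lfloor\ell^5\rfloor$.

*Step 1: generic vectors.* Draw independent standard Gaussian vectors $v_1,\dots,v_n$ in $\mathbb R^d$, and let $\bar v_i=v_i/\|v_i\|$. With probability tending to one, the following properties hold:

(a) the $nd$ coordinates of the $v_i$ are algebraically independent over $\mathbb Q$;

(b) $|\langle\bar v_i,\bar v_j\rangle|\le\ell^{-2}$ for all $i\ne j$;

(c) $\sum_{i\in S}\langle\bar v_i,h\rangle^2\le64\|h\|^2$ for all $h\in\mathbb R^d$ and all $S$ with $\#S=s$.

Property (a) holds almost surely. For (b), each pair fails with probability at most $2e^{-d/(2\ell^4)}$. For (c), an $s\times d$ standard Gaussian matrix has norm at most $3\sqrt d+\sqrt s\le4\sqrt d$, except with probability $2e^{-2d}$ ([21], Corollary 5.35). There are at most $n^s\le e^d$ sets $S$, and by (1) all the $\|v_i\|$ exceed $\sqrt d/2$ with probability tending to one. We fix vectors satisfying (a)–(c).

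The next lemma is a crude, perturbation-stable form of the list decodability of generic linear codes; see [5] for the sharp exact version.

**LEMMA 9.** *There is $\eta_0\in(0,1]$ with the following property. For no $x\in\mathbb R^n$ do there exist $y_1,\dots,y_n\in\mathbb R^d$, at mutual distances at least $1/2$, such that each set $A_j=\{i:|x_i-\langle\bar v_i,y_j\rangle|\le\eta_0\}$ has at least $\ell^8$ elements.*

*Proof.* Given any sets $A_1,\dots,A_n$ of size at least $\ell^8$, consider the linear system
$$\langle\bar v_i,y_j-y_{j'}\rangle=0\qquad\text{whenever }i\in A_j\cap A_{j'}.\tag{8}$$
We first show that it has no solution with distinct $y_j$. Suppose that it has one.

For $J\subset\{1,\dots,n\}$, let $N(J)$ be the number of indices $i$ lying in at least two of the sets $A_j$, $j\in J$. For each such $i$, the vector $v_i$ satisfies a nontrivial linear equation over the field generated by the $d\,\#J$ coordinates of $(y_j)_{j\in J}$. Comparing transcendence degrees and using (a), we get $nd\le d\,\#J+nd-N(J)$. That is, $N(J)\le d\,\#J$.

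Let $m_i=\#\{j:i\in A_j\}$. Put each $j$ in $J$ independently with probability $2^{-l}$, and take expectations. This gives
$$\sum_i2^l\,\mathbb P\big(\mathrm{Bin}(m_i,2^{-l})\ge2\big)\le dn .$$
If $2^{l+1}\le m_i<2^{l+2}$, the binomial variable has mean at least $2$, hence median at least $2$. The $i$th term is then at least $m_i/8$. Summing over $0\le l\le\log_2n-1$, and adding the indices with $m_i\le1$, we obtain
$$n\ell^8\le\sum_im_i\le n+8dn\log_2n .$$
This is false for large $n$.

There are finitely many systems (8). So there is a constant $c$ such that any $(y_j)$ satisfying the equations of one of them up to errors $2\eta_0$ is within distance $c\eta_0$ of an exact solution. If $c\eta_0<1/4$, points as in the statement would yield an exact solution with distinct $y_j$. ∎

*Step 2: the matrix and the test.* Let $\eta=\eta_0/n$ and $a_i=\sqrt{1-\eta^2}\,\bar v_i$. Define $\Sigma_n$ as the covariance matrix of
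$$Z_i=\langle a_i,g\rangle+\eta\xi_i,$$
where $g\in\mathbb R^d$ and $\xi\in\mathbb R^n$ are independent standard Gaussian vectors. It is a nonsingular correlation matrix, and (b) bounds its off-diagonal entries. The Sudakov–Fernique inequality shows that $w$ is at least $\sqrt{1-\ell^{-2}}$ times the expected maximum of $n$ independent standard Gaussian variables. Since also $w\le\sqrt{2\ell}$, we get $w=\sqrt{2\ell}+o(1)$.

For $x\in\mathbb R^n$, consider
$$\mathcal N(x)=\big\{y\in\mathbb R^d:\#\{i:|x_i-\langle a_i,y\rangle|\le\eta_0\}\ge\ell^8\big\}.$$
This set is compact, because any $d$ of the $a_i$ are linearly independent. Build a list $\mathcal L(x)$ as follows: select the lexicographically smallest point of $\mathcal N(x)$, remove the open unit ball around it, and repeat. The list has three properties.

- It has fewer than $n$ points, by Lemma 9 applied to the points $\sqrt{1-\eta^2}\,y$.
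- Every point of $\mathcal N(x)$ is within distance $1$ of it.
- It commutes with translations: $\mathcal L(X)=g+\mathcal L(f')$, where $f'=f+\eta\xi$.

The construction is semialgebraic in $x$, hence measurable.

Let $\lambda=\sqrt\ell$, $t_0=5\sqrt{\ln\ell}$ and $t_1=\sqrt{2\ell}$. Let $G$ be the event that $\mathcal L(X)$ contains a point of norm at most $\sqrt{d+1}+2\lambda$. On $G$, set
$$\hat g=\frac{\sum_{y\in\mathcal L(X)}e^{-\|y\|/\lambda}\,y}{\sum_{y\in\mathcal L(X)}e^{-\|y\|/\lambda}} .$$
The test accepts $\{f_i=0\}$ in the two following cases, and rejects it otherwise:

(A1) $|X_i|\le t_0$;

(A2) $G$ holds, $|X_i|\le t_1$ and $|X_i-\langle a_i,\hat g\rangle|\le2$.

*Step 3: the noise is recovered outside a small set.* Fix $f$, and condition on a value of $\xi$ with $\eta\|\xi\|_\infty\le\eta_0$. This condition holds with probability tending to one. The list $\mathcal L(f')$ is now fixed.

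Let $\nu(h)=\mathbb E\|g+h\|$. Since $\operatorname{Var}\|g+h\|\le1$,
$$d-1+\|h\|^2\le\nu(h)^2\le d+\|h\|^2.\tag{9}$$
By (1), the event
$$\Omega_1=\big\{\,\big|\|g+h\|-\nu(h)\big|\le2\lambda\ \text{ for all }h\in\mathcal L(f')\big\}$$
has probability at least $1-2/n$.

Call the list *close* if it contains a point with $\nu(h)\le\sqrt{d+1}+4\lambda$. On $\Omega_1\cap G$, the list is close. For a close list, let $\pi$ be the probability on $\mathcal L(f')$ proportional to $e^{-\nu(h)/\lambda}$, and let
$$S=\Big\{i:\sum_h\pi(h)\,|\langle a_i,h\rangle|>e^{-4}\Big\}.$$
If the list is not close, let $S=\varnothing$. In both cases, $S$ does not depend on $g$.

On $\Omega_1\cap G$, the weight of $g+h$ in $\hat g$ is at most $e^4\pi(h)$. So $|\langle a_i,\hat g-g\rangle|\le1$ for $i\notin S$, and therefore
$$|Z_i-\langle a_i,\hat g\rangle|\le2\qquad\text{for all }i\notin S.\tag{10}$$

We claim that $\#S<s$. We may assume that the list is close. The entropy of $\pi$ is at most $\ell$, whence
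$$\sum_h\pi(h)\nu(h)\le\min_h\nu(h)+\lambda\ell\le\sqrt{d+1}+4\lambda+\lambda\ell .$$
Let $\rho=\sum_h\pi(h)\|h\|$. By (9) and Jensen's inequality, the left-hand side is at least $\sqrt{d-1+\rho^2}$. Thus $\rho^2=O(\ell^{9/2})$. If $S$ contained $s$ indices, summing over them and using (c) with the Cauchy–Schwarz inequality would give $se^{-4}\le8\sqrt s\,\rho$. This would mean $s=O(\ell^{9/2})$, which is false for large $n$.

*Step 4: the two errors.* Let $S'=S\cup\mathcal T(f)$ if $\#\mathcal T(f)<\ell^8$, and $S'=S$ otherwise. Given $\xi$, the event
$$\Omega_2=\{|Z_i|\le t_0\text{ for all }i\in S'\}$$
fails with probability at most $2\ell^8e^{-(t_0-1)^2/2}$, which tends to zero. Unconditionally, $\Omega_3=\{M^*\le t_1\}$ fails with probability at most $2n\Phi(-\sqrt{2\ell})$, which also tends to zero. All these bounds are uniform in $f$. We now work on $\Omega_1\cap\Omega_2\cap\Omega_3$.

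Let $f_i=0$. If $i\in S'$, then (A1) holds. Otherwise, $i\notin S$ and $\#\mathcal T(f)\ge\ell^8$. Then $0\in\mathcal N(f')$, so $\mathcal L(f')$ contains a point $h$ with $\|h\|\le1$. By (9) and $\Omega_1$, the event $G$ holds. By (10) and $\Omega_3$, (A2) holds. Hence no true hypothesis is rejected.

Conversely, suppose that the $i$th hypothesis is accepted, and recall that $f_i=X_i-Z_i$.

- Under (A1), $|f_i|\le t_0+t_1$.
- Under (A2) with $i\in S$, $|f_i|\le t_1+t_0$.
- Under (A2) with $i\notin S$, (10) gives $|f_i|\le4$.

Hence every hypothesis with $|f_i|>t_0+t_1$ is rejected.

For large $n$, the test therefore has FWER at most $\alpha$ and FWSR at most $t_0+t_1=\sqrt{2\ln n}+5\sqrt{\ln\ln n}$. ∎
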